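# Optimal Numbers of Tasks and Target Samples for Transfer Learning in LQG Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many source tasks and target samples are needed for exact transfer learning of Linear Quadratic Gaussian (LQG) controllers. The plant has $n$ states, $m$ inputs and $l$ outputs, and satisfies generic nondegeneracy conditions. The learner knows only these dimensions and exact input-output records of optimal experts. We prove that, for almost all costs, $\lfloor m/l\rfloor+2$ source tasks almost surely determine the Kalman filter up to similarity, through linear algebra alone. The previous guarantee needed $n+1$ tasks and covered only $m=1$. For almost every plant and target cost, a trajectory of length $n+\lfloor n/m\rfloor$ then almost surely determines the target controller through a bilinear system of equations. The previous bound was $2n+m-1$. The first number drops by one when $m=l=n$, and the second when $m\in\{1,n\}$. With these corrections, both are optimal for all $m,l\le n$.

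## I. Introduction

Experts that operate the same plant with different objectives apply different feedback laws, but they face the same estimation problem. A learner that has watched several of them should therefore need little data to imitate one more. In LQG control the shared component is the Kalman filter, and the task enters only through a static gain.

Guo, Al Makdah, Krishnan and Pasqualetti [1] formalized this setting. They asked how large the number $N$ of source tasks, the length $T$ of the source trajectories, and the length $\bar T$ of the target trajectory must be. Here we find the optimal values of $N$ and $\bar T$ for generic problems, and we reduce $T$ for multi-input plants.

**Related work.** The closest result, and to our knowledge the best one for this problem, is [1]. Building on [2], it factors the LQG controller through a task-independent estimation matrix with $n+m$ rows. Given this matrix, $\bar T=2n+m-1$ suffices. For $m=1$ the matrix is learned from $N\ge n+1$ trajectories of length $n(l+2)-1$, while recovery for $m>1$ is left open. Statistical guarantees for multi-task imitation of static linear policies appear in [3]. The papers [4], [5] treat collections of different plants.

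Several of our tools come from elsewhere. Shortest experiments for a single linear system are characterized in [6], and the length in Lemma 2.3 is the counterpart of that result for a controller. Observer-based forms of one compensator for a *known* plant are computed in [7] from a relation similar to (6) below. Recursion (4) is the invariant subspace algorithm of geometric control [8]. Proving uniqueness by comparing tangent spaces at two preimages is an idea used for tensor decompositions [9].

**Contribution of the paper.** All results assume exact expert data and the nondegeneracy conditions in Assumption 2.1. First, for almost all costs, we recover the filter from a number of tasks that does not grow with $n$. Two tasks suffice when $m<l$, and three when $m=l$. This also solves the multi-input recovery problem of [1]. Second, for almost every target cost, we lower the target length to $n+\lceil n/m\rceil$ for every admissible plant and to $n+\lfloor n/m\rfloor$ for almost every plant. These two bounds are uniqueness results; at length $2n-1$ we also give a closed formula. Third, we prove matching lower bounds for exact recovery, in which the competing explanations of the data are themselves LQG problems.

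## II. Problem formulation and preliminary results

A *plant* is a tuple $(A,B,C,W,V)$ describing

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t), \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^l$. The noises are independent, white, zero-mean and Gaussian, with covariances $W\succeq0$ and $V\succ0$. A *cost* is a pair $Q\succ0$, $R\succ0$. The long-run average of $\mathbb E[x^\mathsf{T}Qx+u^\mathsf{T}Ru]$ is minimized by the controller

$$\hat x(t+1)=E\hat x(t)+Fu(t)+Gy(t+1),\qquad u(t)=K\hat x(t), \tag{2}$$

where $G$ is the Kalman gain, $E=(I-GC)A$ and $F=(I-GC)B$. We call $(E,F,G)$ the *filter*. The *gain* $K$ of the cost is characterized by the existence of $P\succ0$ with

$$S=R+B^\mathsf{T}PB,\qquad SK=-B^\mathsf{T}PA,\qquad Q=P-A^\mathsf{T}PA+K^\mathsf{T}SK. \tag{3}$$

We write $E_K=E+FK$, $\nu=\lceil n/m\rceil$, and $x_t$ for the estimate $\hat x(t)$. The matrix $\mathcal O_\nu$ stacks $K,KE,\dots,KE^{\nu-1}$.

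**Assumption 2.1 (Admissible plant).** The pairs $(A,B)$ and $(A,W^{1/2})$ are controllable, and $(A,C)$ is observable. Further, $A$ is invertible, $\operatorname{Rank}B=m$, $\operatorname{Rank}C=l$, and $E$ has a cyclic vector. $\square$

The rank conditions exclude redundant actuators and sensors, and they give $\operatorname{Rank}G=l$. The other conditions follow from the assumptions of [1]. There, $E$ is observable from each row of $K$. This makes $E$ cyclic, and it makes $A$ invertible because $\operatorname{Ker}A\subseteq\operatorname{Ker}E\cap\operatorname{Ker}K$.

As in [1], a trajectory of *length* $T$ spans the times $0,\dots,T$. It consists of $u(0),\dots,u(T)$ and $y(1),\dots,y(T)$. We assume that the loop has been running for at least $n$ steps at time $0$, from an initial condition independent of the later noise. The learner knows $n$, but not the plant, the costs, or $x_0$. It receives one trajectory of length $T$ for each of $N$ source costs, and one of length $\bar T$ for the target cost.

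"Almost every" refers to Lebesgue measure, and "almost surely" to the noise. A property is *generic* if it holds off the zero set of a nonzero polynomial. A cost is *regular* if $KA^{-1}B$ has distinct eigenvalues. The next two lemmas are proved in the Appendix.

**Lemma 2.2 (Perturbation of LQG problems).**

1. Let $(A,B)$ be stabilizable, with $A$ invertible and $\operatorname{Rank}B=m$. Almost every cost is regular. If $K$ is the gain of a regular cost and $(A',B',K')$ is close to $(A,B,K)$, then $K'$ is the gain for $(A',B')$ of a nearby regular cost, with $P'$ close to $P$.
2. For an admissible plant with $W\succ0$, every triple close to $(E,F,G)$ is the filter of a nearby admissible plant.
3. For an admissible plant, a nonzero polynomial in $N$ gains is nonzero for almost all $N$-tuples of costs. A nonzero polynomial in $(E,F,G)$ is nonzero for almost every plant. Almost every plant with $m,l\le n$ is admissible.

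**Lemma 2.3 (Learning one controller).** For every admissible plant and almost every cost, $(E_K,G)$ is controllable and $\operatorname{Rank}\mathcal O_\nu=n$. Controllability implies that $(x_0,y(1),\dots,y(T))$ has an everywhere positive density. Under both conditions, a trajectory of length $T\ge n+(l+1)\nu-1$ almost surely yields a realization similar to $(E_K,G,K)$.

Consequently, a property that is generic in $(K,x_0,y)$ holds almost surely for almost every cost. If it is generic in $(E,F,G,K,x_0,y)$, the same is true for almost every plant.

## III. Recovery of the Kalman filter and optimal transfer

Define

$$N^\star=\begin{cases}2,& m=l=n,\\ \lfloor m/l\rfloor+2,&\text{otherwise,}\end{cases}\qquad 
\bar T^\star=\begin{cases}n+n/m-1,& m\in\{1,n\},\\ n+\lfloor n/m\rfloor,&\text{otherwise.}\end{cases}$$

The method of [1] needs enough controllers to span the row space of the estimation matrix. We search instead for the dynamics that the controllers have in common.

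Let $(E_i,G_i,H_i)$ be the realization of the $i$-th source controller given by Lemma 2.3. Set $\mathcal E=\operatorname{diag}(E_1,\dots,E_N)$ and $\mathcal H=[H_1\ \cdots\ H_N]$. On row vectors $\xi=[\xi_1\ \cdots\ \xi_N]$, define

$$\mathcal V_0=\{\xi:\xi_1G_1=\dots=\xi_NG_N\},\qquad 
\mathcal V_{k+1}=\{\xi\in\mathcal V_k:\xi\mathcal E\in\mathcal V_k+\operatorname{Row}\mathcal H\}. \tag{4}$$

These subspaces reach a limit $\mathcal V$ within $nN$ steps. Let the rows of $\hat L=[\hat L_1\ \cdots\ \hat L_N]$ be a basis of $\mathcal V$, and set

$$[\hat E\ \ \hat F]=\hat L\mathcal E\begin{bmatrix}\hat L\\ \mathcal H\end{bmatrix}^\dagger,\qquad \hat G=\hat L_1G_1. \tag{5}$$

**Theorem 3.1 (Data-driven separation from $N^\star$ tasks).** Let $N\ge N^\star$ and $T\ge n+(l+1)\lceil n/m\rceil-1$. For every admissible plant and almost all source costs, almost surely

$$(\hat E,\hat F,\hat G)=(\Pi E\Pi^{-1},\Pi F,\Pi G)$$

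for some invertible matrix $\Pi$.

*Proof.* By Lemmas 2.2 and 2.3, we may assume that all controllers are minimal and that $\operatorname{Rank}(K_2-K_1)=m$. Changing the coordinates of the realizations transforms (4) accordingly. Hence we may take $(E_i,G_i,H_i)=(E_{K_i},G,K_i)$. Then $L=[I\ \cdots\ I]$ satisfies

$$L\mathcal E=EL+F\mathcal H. \tag{6}$$

By induction, $\mathcal D=\operatorname{Row}L$ lies in every $\mathcal V_k$. The rows of $L$ and $\mathcal H$ are jointly independent because $\operatorname{Rank}(K_2-K_1)=m$. The claim therefore follows from (5) and (6) once we show that $\mathcal V=\mathcal D$. If $l=n$, then $G$ is invertible and $\mathcal V_0=\mathcal D$. So let $l<n$, in which case $(N-1)l>m$.

Suppose that $\mathcal V\ne\mathcal D$. Choose a linear map $f$ on $\mathcal V$ with $\xi\mathcal E-f(\xi)\mathcal H\in\mathcal V$ and $f(\zeta L)=\zeta F$. The map $\xi\mapsto\xi\mathcal E-f(\xi)\mathcal H$ preserves $\mathcal D$, so it has a complex eigenvector in $\mathcal V/\mathcal D$. Thus there are complex $\mu$, $\zeta$ and $\xi$, with the blocks $\xi_i$ not all equal, such that

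$$\xi_iE_i-f(\xi)K_i=\mu\xi_i+\zeta,\qquad \xi_iG=\xi_1G\qquad\text{for all } i.$$

Put $\eta_i=\xi_i-\xi_1$ and $h=\xi_1F-f(\xi)$. Subtracting the equation with $i=1$ gives

$$\eta_iG=0,\qquad \eta_i(\mu I-E_i)=h(K_i-K_1).$$

Some $\eta_i$ is nonzero and $(E_i,G)$ is controllable, so $h\ne0$. The second equation is equivalent to

$$(h+\eta_iF)(K_i-K_1)=\eta_i(\mu I-E_1). \tag{7}$$

If $h+\eta_iF=0$, controllability of $(E_1,G)$ gives $\eta_i=0$, and then $h=0$. Hence $h+\eta_iF\neq0$ for every $i$.

We now count complex dimensions. Scale one entry of $h$ to $1$. The tuple $(K_1,\mu,h,\eta_2,\dots,\eta_N)$ ranges over a set of dimension at most $mn+m+(N-1)(n-l)$. For each such tuple, (7) imposes $n$ independent linear equations on each of $K_2,\dots,K_N$. Thus $(K_1,\dots,K_N)$ lies in an algebraic set of dimension at most

$$mn+m+(N-1)(n-l)+(N-1)(mn-n)=Nmn+m-(N-1)l<Nmn.$$

By Lemma 2.2, almost all costs avoid this set. $\blacksquare$

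The estimation matrix of [1] is an explicit function of $(E,F,G)$, and a similarity multiplies it on the left by $\operatorname{diag}(\Pi,I)$. Theorem 3.1 therefore recovers it, up to this factor, for any number of inputs.

We turn to the target task. A similarity of the filter replaces $K$ by $K\Pi^{-1}$ and leaves the controller unchanged, so we treat $(E,F,G)$ as known. From the target data, compute $s_0=0$ and $s_{t+1}=Es_t+Fu(t)+Gy(t+1)$. Then $x_t=s_t+E^tx_0$. A matrix $K'$ *explains* the trajectory if, for some $x_0'$,

$$u(t)=K'(s_t+E^tx_0'),\qquad t=0,\dots,\bar T. \tag{8}$$

**Theorem 3.2 (Length of the target trajectory).** Almost surely, the target gain $K$ is the only matrix that explains the trajectory in each of the following cases.

1. $\bar T\ge 2n-1$, for every admissible plant and every cost with $(E_K,G)$ controllable. Let $\chi(z)=\sum_j\chi_jz^j$ be the characteristic polynomial of $E$, and put $\tilde u_t=\sum_j\chi_ju(t+j)$ and $\tilde s_t=\sum_j\chi_js_{t+j}$. Then
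$$K=[\tilde u_0\ \cdots\ \tilde u_{n-1}]\,[\tilde s_0\ \cdots\ \tilde s_{n-1}]^{-1}. \tag{9}$$
2. $\bar T\ge n+\lceil n/m\rceil$, for every admissible plant and almost every cost.
3. $\bar T\ge\bar T^\star$, for almost every plant and almost every cost.

The proof is in the Appendix. Each sample supplies $m$ equations, so additional inputs shorten the required trajectory. In contrast, the bound $2n+m-1$ of [1] grows with $m$. The next theorem, also proved in the Appendix, shows that $N^\star$ and $\bar T^\star$ cannot be lowered.

**Theorem 3.3 (Optimality of $N^\star$ and $\bar T^\star$).** Let $1\le m,l\le n$.

1. For every plant in a nonempty open set of admissible plants, there is a nonempty open set of $(N^\star-1)$-tuples of costs with the following property. The same $N^\star-1$ controllers are optimal, under other costs, for an admissible plant whose filter is not similar to $(E,F,G)$.
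2. Let $\bar T\le n+\nu-2$. For every admissible plant and almost every cost, the trajectory is almost surely explained by a gain $K'\ne K$ that is optimal for the same plant and another cost.
3. Let $m$ divide $n$, with $1<m<n$, and let $\bar T=n+\nu-1$. On a nonempty open set of admissible plants and costs, such a gain $K'$ exists with positive probability.

Parts 2 and 3 together cover every $\bar T<\bar T^\star$. In part 1, the two problems generate finite trajectories with mutually absolutely continuous laws, by the density statement in Lemma 2.3. No method can then be almost surely correct for both, however large $T$ is.

**Remark 1 (Dimension of the internal representation).** Whether the $(n+m)$-dimensional representation of [1] is minimal was left open there. It is not minimal in general. If $m=n>l$, every gain is invertible by (3), and $u(t)=KE_KK^{-1}u(t-1)+KGy(t)$. Hence $(u(t-1),y(t))$ serves all costs and has dimension $n+l<n+m$. $\square$

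## IV. Illustrative example

Let $m=l=1$, and write $K_i(zI-E_{K_i})^{-1}G=a_i(z)/d_i(z)$ with $d_i=\det(zI-E_{K_i})$. The resolvent identity and the matrix determinant lemma give

$$a_id_1-a_1d_i=\chi\cdot(K_i-K_1)\operatorname{adj}(zI-E_{K_1})\,G .$$

With two tasks, the $n$ filter poles are mixed with $n-1$ other roots. By controllability, the second factor ranges over all polynomials of degree below $n$ as $K_i$ varies. With three generic tasks, $\chi$ is thus the greatest common divisor of $a_2d_1-a_1d_2$ and $a_3d_1-a_1d_3$.

The table compares data requirements. Its first two rows have the dimensions of the batch reactor in [1]. Our entries hold for every admissible plant and almost all costs. For $m>1$, the value $N=n+m$ is suggested in [1] without a recovery guarantee.

| $(n,m,l)$ | $(N,T,\bar T)$ in [1] | $(N,T,\bar T)$ here |
|---|---|---|
| $(4,1,1)$ | $(5,11,8)$ | $(3,11,7)$ |
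| $(4,2,1)$ | $(6,11,9)$ | $(4,7,6)$ |
| $(100,10,20)$ | $(110,2199,209)$ | $(2,309,110)$ |

## V. Conclusion

For generic LQG problems with exact expert data, $N^\star$ source tasks determine the Kalman filter, and a trajectory of length $\bar T^\star$ determines a new gain. Neither number can be reduced. We do not claim that the source length $T$ is minimal, since the source trajectories could be processed jointly. Other open questions are an efficient solver for (8) when $1<m<n$ and $\bar T<2n-1$, and error bounds for imperfect experts.

## Appendix

### A. Proof of Lemma 2.2

Stabilizing Riccati solutions are analytic in the problem data, by the implicit function theorem. So are the gain and the filter.

*Part 1.* Start from any cost and keep $P$ fixed. Perturb $R$ so that $S^{-1}B^\mathsf{T}PB$ has distinct eigenvalues, and define $K$ and $Q$ by (3). Since $KA^{-1}B=-S^{-1}B^\mathsf{T}PB$, the new cost is regular. The discriminant of $KA^{-1}B$ is therefore a nonzero analytic function on the convex set of costs, and almost every cost is regular.

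Now fix a regular cost and put $M=-KA^{-1}$, so that $SM=B^\mathsf{T}P$. As $SMB$ is symmetric, $MB$ has a real eigenvector matrix $O$ with $S=(OO^\mathsf{T})^{-1}$. Let $M'=-K'A'^{-1}$. The eigenvalues of $MB$ are simple, so $M'B'$ has a real eigenvector matrix $O'$ close to $O$. With $S'=(O'O'^\mathsf{T})^{-1}$, the matrix $S'M'B'$ is symmetric.

Put $Y=S'M'-B'^\mathsf{T}P$ and $Z=B'^\dagger$. Then $Y$ is small and $YB'$ is symmetric, so

$$P'=P+Z^\mathsf{T}Y+Y^\mathsf{T}Z-Z^\mathsf{T}YB'Z$$

is symmetric, is close to $P$, and satisfies $B'^\mathsf{T}P'=S'M'$. Define $R'$ and $Q'$ by (3). By continuity they form a regular cost.

*Part 2.* Let $\Sigma\succ0$ be the prediction error covariance, and let $\Omega=C\Sigma C^\mathsf{T}+V$. The matrix $I-GC$ is invertible because $I-CG=V\Omega^{-1}$. Given $(E',F',G')$, keep $\Sigma$ and $\Omega$ fixed and set

$$\begin{aligned}C'&=\Omega G'^\mathsf{T}\Sigma^{-1},& [A'\ \ B']&=(I-G'C')^{-1}[E'\ \ F'],\\ V'&=\Omega-C'\Sigma C'^\mathsf{T},& W'&=\Sigma-A'(\Sigma-G'\Omega G'^\mathsf{T})A'^\mathsf{T}.\end{aligned} \tag{10}$$

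These formulas are continuous and return the original plant at $(E,F,G)$. Whenever $V',W'\succ0$, they say that $\Sigma$ solves the filter Riccati equation of the new plant and that its filter is $(E',F',G')$. Admissibility is an open condition when $W\succ0$.

*Part 3.* The construction (10) does not use cyclicity of $E$, and the remaining conditions hold on an open set of plants of full measure. By parts 1 and 2, the analytic maps from costs to gains and from these plants to filters send nonempty open sets to sets with interior. Their composition with a nonzero polynomial thus vanishes on no open set, and hence only on a null set. Applied to the discriminant of $E$, this shows that $E$ is cyclic for almost every plant. $\blacksquare$

### B. Proof of Lemma 2.3

We use Heymann's lemma [8]: if $(M_0,M_1)$ is controllable and $0\ne b\in\operatorname{Im}M_1$, then $(M_0+M_1J,b)$ is controllable for some $J$.

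A left eigenvector of $E$ that annihilates $F$ and $G$ is a left eigenvector of $A$ that annihilates $B$. Hence $(E,[F\ G])$ is controllable. Heymann's lemma with $b\in\operatorname{Im}G$ gives $K$ and $J$ with $(E_K+GJ,b)$ controllable, so $(E_K,G)$ is controllable for some $K$. Next, let $(E,c)$ be observable with $c$ a row vector. The gain with rows $cE^{(i-1)\nu}$, $i=1,\dots,m$, has $\operatorname{Rank}\mathcal O_\nu=n$. Both properties are thus generic in $K$, and Lemma 2.2 applies.

Since $V\succ0$, the outputs $y(1-n),\dots,y(T)$ have a positive density given the plant and filter states at time $-n$. By controllability, $x_0$ is a surjective affine function of $y(1-n),\dots,y(0)$. This proves the density claim.

Define

$$\zeta_t=(x_t,y(t+1),\dots,y(t+\nu)),\qquad \omega_t=(u(t),\dots,u(t+\nu-1),y(t+1),\dots,y(t+\nu)).$$

Both $\omega_t$ and $u(t+\nu)$ are linear functions of $\zeta_t$. The first function is injective because $\operatorname{Rank}\mathcal O_\nu=n$. Hence $u(t+\nu)=\Theta\omega_t$ for some matrix $\Theta$.

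The vector $\zeta_t$ is the state of a controllable system of order $n+l\nu$ with input $y(t+\nu+1)$. By Heymann's lemma, $\zeta_0,\dots,\zeta_{n+l\nu-1}$ are independent on some trajectory, and therefore almost surely. Every $\Theta$ that fits the data at these times is then valid on all trajectories. The data used end at time $n+(l+1)\nu-1$. Running the recursion from rest gives the Markov parameters $KE_K^jG$. The Ho–Kalman algorithm [10] converts them into a minimal realization, which is unique up to similarity. $\blacksquare$

### C. Proof of Theorem 3.2

We begin with a standard fact and two test trajectories.

**Lemma A.1 (Tangent spaces along a fiber).** Let $\Phi$ be a real polynomial map. For generic $\theta$, every $\theta'$ with $\Phi(\theta')=\Phi(\theta)$ satisfies $\operatorname{Im}d\Phi(\theta')\subseteq\operatorname{Im}d\Phi(\theta)$.

*Proof.* Let $\mathcal X$ be the Zariski closure of the complex image of $\Phi$. For generic $\theta$, the point $\Phi(\theta)$ is smooth in $\mathcal X$, and $d\Phi(\theta)$ maps onto the tangent space there (generic smoothness [11]). This tangent space contains $\operatorname{Im}d\Phi(\theta')$. $\blacksquare$

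*The exponential trajectory.* Let $(E_K,G)$ be controllable. Choose $J$ so that $M=E_K+GJ$ has distinct real eigenvalues, none shared with $E$. Take $x_0$ cyclic for $M$ and $y(t+1)=Jx_t$. Then $x_t=M^tx_0$, and $x_0,\dots,x_{n-1}$ form a basis. If $p$ is the characteristic polynomial of $M$, both $p(E)$ and $\chi(M)$ are invertible.

*The pulse trajectory.* Let $b_0,\dots,b_{n-1}$ be the standard basis, with indices read modulo $n$. For $\gamma\in\mathbb R$, put

$$Eb_j=b_{j+1}\ \ (0\le j<n-1),\qquad Eb_{n-1}=b_0+\gamma b_1,\qquad F=0, \tag{11}$$

and let $G$ have rank $l$ and first column $b_1$. Take $x_0=0$. Let the first output equal $1,-\gamma,-1$ at times $1,n,n+1$, and let all other output values be zero. Then $x_t=b_t$ for $1\le t\le n$, and $x_t=0$ otherwise. For $\bar T=n+d-1$ with $d\ge2$, the state vanishes on

$$\mathcal Z=\{0,n+1,\dots,n+d-1\}.$$

Let $K_0$ have first row $b_d^\mathsf{T}$ and $i$-th row $b_{id-1}^\mathsf{T}$ for $2\le i\le m$. When $\gamma=0$, we have $b_j^\mathsf{T}E^t=b_{j-t}^\mathsf{T}$. The rows of the matrices $K_0E^t$, $t\in\mathcal Z$, are then

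$$b_1^\mathsf{T},\dots,b_{md-1}^\mathsf{T},\quad\text{with } b_d^\mathsf{T}\text{ listed twice}. \tag{12}$$

The two copies are row 1 at $t=0$ and row 2 at $t=\bar T$.

*Part 1.* By the Cayley–Hamilton theorem, every $K'$ in (8) satisfies $\tilde u_t=K'\tilde s_t$, and $\tilde s_t=\sum_j\chi_jx_{t+j}$. On the exponential trajectory,

$$[\tilde s_0\ \cdots\ \tilde s_{n-1}]=\chi(M)[x_0\ \cdots\ x_{n-1}]$$

is invertible. Its determinant is therefore a nonzero polynomial in $(x_0,y)$, and (9) holds almost surely.

*Part 2.* Let $\bar T=n+\nu$. Consider the linear map

$$(D,\delta)\mapsto(Dx_t+KE^t\delta)_{0\le t<\bar T}. \tag{13}$$

Suppose that $(D,\delta)$ is in its kernel on the exponential trajectory. Combining $n+1$ consecutive equations with the coefficients of $p$ gives $\mathcal O_\nu\, p(E)\delta=0$. If $\operatorname{Rank}\mathcal O_\nu=n$, then $\delta=0$, and so $D=0$. Thus (13) is injective for generic $\theta=(K,x_0,y)$.

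Let $\Phi(\theta)=(y,u)$ be the trajectory generated by (2), and let $\mathcal T=\operatorname{Im}d\Phi(\theta)$ at a generic $\theta$. Consider a variation with $dy=0$ and $du(t)=0$ for $t<\bar T$. It satisfies $dx_t=E^tdx_0$, so $(dK,dx_0)$ is in the kernel of (13), and the variation is zero. Hence, on $\mathcal T$, the last input is a fixed linear function of the other coordinates.

Because $\Phi$ is linear in $(x_0,y)$, the space $\mathcal T$ contains all length-$\bar T$ trajectories of the controller with gain $K$. If $K'$ explains the data, Lemma A.1 shows that $\mathcal T$ also contains all those with gain $K'$. The two controllers thus obey the same recursion. Started from rest, they produce the same inputs for every output sequence, and hence the same filter states. So $K'=K$ on all reachable states, that is, on $\mathbb R^n$.

*Part 3.* For $m=1$ this is part 1.

Let $m=n$, so that $\bar T^\star=n$ and $K$ is invertible. Let $c_0,\dots,c_n$ be the signed maximal minors of $[x_0\ \cdots\ x_n]$, so that $\sum_tc_tx_t=0$. On the exponential trajectory, $c(z)=\sum_tc_tz^t$ is a nonzero multiple of $p$. Almost surely, then, $c(E)$ is invertible and the $x_t$ span $\mathbb R^n$. With $\delta=x_0'-x_0$, equation (8) reads $K'(x_t+E^t\delta)=Kx_t$. This forces $K'$ to be invertible and $K'c(E)\delta=0$. Hence $\delta=0$ and $K'=K$.

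Finally let $1<m<n$, $d=\lfloor n/m\rfloor+1$ and $\bar T=n+d-1$. We now let the filter vary too, and set

$$\theta=(E,F,G,K,x_0,y),\qquad \tilde\Phi(\theta)=(E,F,G,y,u).$$

Suppose that $K'$ explains the data of a generic $\theta$. For any $n\times m$ matrix $\Xi$, replacing $(E,F)$ by $(E+\Xi K',F-\Xi)$ preserves $E_{K'}$. It therefore preserves the inputs generated with gain $K'$. By Lemma A.1,

$$(\Xi K',-\Xi,0,0,0)\in\operatorname{Im}d\tilde\Phi(\theta).$$

Linearizing (2) at $\theta$, we find a variation with

$$dx_{t+1}=E\,dx_t+\Xi(K'-K)x_t,\qquad dK\,x_t+K\,dx_t=0.$$

Let $\eta$ be any row of $K'-K$, and choose $\Xi$ so that $\Xi(K'-K)=b_j\eta$. For each $j=0,\dots,n-1$ we obtain $D_j$ and $\delta_j$ with

$$D_jx_t+KE^t\delta_j+\sum_{k=0}^{t-1}(\eta x_k)KE^{t-1-k}b_j=0,\qquad 0\le t\le\bar T. \tag{14}$$

This is a homogeneous linear system in $\eta$ and the pairs $(D_j,\delta_j)$, and its coefficients are polynomial in $\theta$. If it has only the zero solution at one $\theta$, the same holds generically, and $K'=K$ follows.

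Take the pulse trajectory with $\gamma=0$ and $K=K_0$. Subtracting row 1 of (14) at $t=0$ from row 2 at $t=\bar T$ gives

$$\sum_{k=1}^n(\eta b_k)\,b_{d+1+k}^\mathsf{T}b_j=0\qquad\text{for all }j,$$

so $\eta=0$. Since $md-1\ge n$, the rows (12) have rank $n$, and the equations with $t\in\mathcal Z$ give $\delta_j=0$. Those with $1\le t\le n$ then give $D_j=0$. $\blacksquare$

### D. Proof of Theorem 3.3

*Part 1.* Consider the admissible plants with $W\succ0$ for which $E$ has a simple real eigenvalue $\lambda$, with eigenvector $g$. This set is open. It is nonempty: take $A$ diagonal with distinct entries in $(0,1)$, generic $B$ and $C$, and $V$ so large that $E$ is close to $A$.

Fix such a plant and the gain $K_1$ of a regular cost that satisfies Lemma 2.3. Observability gives $K_1g\ne0$. By Lemma 2.2 there are neighborhoods $\mathcal U$ of $(E,F,G)$ and $\mathcal K$ of $K_1$ with the following property. Each triple in $\mathcal U$ is the filter of an admissible plant for which every matrix in $\mathcal K$ is an optimal gain.

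Let $N=N^\star-1$. For a row vector $h\in\mathbb R^{1\times m}$ and gains $K_1,\dots,K_N$, define

$$\mu=\lambda+hK_1g,\qquad \eta_i=h(K_i-K_1)(\mu I-E_{K_i})^{-1},$$

$$E'=E+ghK_1,\qquad F'=F-gh,\qquad L_i=I+g\eta_i .$$

Since $E'g=\mu g$,

$$L_iE_{K_i}=E_{K_i}+\mu g\eta_i-gh(K_i-K_1)=E'L_i+F'K_i .$$

Suppose that $\eta_iG=0$ and $L_i$ is invertible. Then the filter $(E',F',G)$ with gain $K_iL_i^{-1}$ realizes the same controller as $(E,F,G)$ with gain $K_i$. The two filters are not similar if $hK_1g\ne0$, because the traces of $E$ and $E'$ differ.

Fix a small $h_0$ such that $h_0K_1g\ne0$, $(E',F',G)\in\mathcal U$, and the corresponding $\mu_0$ is not an eigenvalue of $E_{K_1}$. If $N=1$ we are done, since $\eta_1=0$ and these conditions are open in $K_1$.

Otherwise $l<n$ and $r=(N-1)l\le m$. We must solve the $r$ equations $\eta_iG=0$, $i\ge2$, for $h$. Put $K_i=K_1+\varepsilon D_i$ and $\Gamma(z)=(zI-E_{K_1})^{-1}G$. After division by $\varepsilon$, the equations are smooth in $(h,\varepsilon)$. At $\varepsilon=0$ they read

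$$\Psi(h):=\big(hD_i\Gamma(\lambda+hK_1g)\big)_{i\ge2}=0.$$

There is a row $\rho$ with $\rho\Gamma(\mu_0)=0$ and $\rho\frac{d\Gamma}{dz}(\mu_0)\ne0$. If not, $\operatorname{Im}\Gamma(\mu_0)$ would be invariant under $(\mu_0I-E_{K_1})^{-1}$. It would then be $E_{K_1}$-invariant and equal to $\operatorname{Im}G$, which contradicts controllability since $l<n$.

Complete $h_0$ to a basis with rows $h_1,\dots,h_{m-1}$ that annihilate $K_1g$, and set $h_0D_i=\rho$. Then $\Psi(h_0)=0$, and the derivative of $\Psi$ along $h_0$ is nonzero. For $j\ge1$, the derivative along $h_j$ is $(h_jD_i\Gamma(\mu_0))_{i\ge2}$. It can be prescribed freely through the rows $h_jD_i$, because $\Gamma(\mu_0)$ has rank $l$. As $r\le m$, we can make $d\Psi(h_0)$ surjective.

By the implicit function theorem, for small $\varepsilon\neq0$ there is a solution $h$ near $h_0$ at which the derivative remains surjective. This solution persists for all tuples of gains near $(K_1,\dots,K_N)$. The $\eta_i$ are small, so all $K_i$ and $K_iL_i^{-1}$ lie in $\mathcal K$. The costs that produce these tuples form the required open set.

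*Part 2.* It suffices to treat $\bar T=n+\nu-2$. The dimension of the domain of $\Phi(K,x_0,y)=(y,u)$ exceeds that of its codomain by $n-m(\nu-1)>0$. At a generic point the rank of $d\Phi$ is locally constant, so the fiber is locally a manifold of positive dimension. Its other points have gains different from $K$, since $K$ and the data determine $x_0$. By Lemma 2.2, the nearby gains are optimal for the same plant.

*Part 3.* Let $n=md$ with $m,d\ge2$, and let $\bar T=n+d-1$. Now $\Phi$ maps between spaces of equal dimension. We first find two nonsingular points with the same image, and then realize them as LQG problems.

*Step 1: two preimages.* Use the pulse trajectory with a small $\gamma\ne0$. Let $e_1$ be the first unit vector of $\mathbb R^m$, and put

$$K=K_0+\sum_{j=1}^{d-1}(-\gamma)^{d-j}e_1b_j^\mathsf{T},\qquad D=-K+(-\gamma)^de_1b_0^\mathsf{T}.$$

For $1\le k<d$ we have $E^{n+k}b_0=b_k+\gamma b_{k+1}$. Hence $KE^tb_0=0$ for all $t\in\mathcal Z$. By (12), the square matrix that stacks $KE^t$, $t\in\mathcal Z$, has rank $n-1$ at $\gamma=0$. For small $\gamma$ it therefore has rank exactly $n-1$. By continuity, its left null vector $(\ell_t)_{t\in\mathcal Z}$ satisfies $\ell_0e_1\ne0$.

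With $y$ fixed, the inputs are given by the quadratic map

$$\phi(K',\delta)=\big(K'(x_t+E^t\delta)\big)_{0\le t\le\bar T}.$$

Its Jacobian at $(K+\tau D,\tau b_0)$ has the form $J_0+\tau J_1$. Since $x_1,\dots,x_n$ form a basis, $J_0$ has corank one, and its left null vector is $\ell$ extended by zero. Direct substitution shows that $(D,b_0)$ spans its kernel. Moreover,

$$\ell J_1(D,b_0)=2\sum_{t\in\mathcal Z}\ell_tDE^tb_0=2(-\gamma)^d\ell_0e_1\ne0 .$$

Thus $\det(J_0+\tau J_1)$ has a simple zero at $\tau=0$. Also,

$$\phi(K\pm\tau D,\pm\tau b_0)=(Kx_t+\tau^2DE^tb_0)_t .$$

For small $\tau\ne0$, the points $\theta_\pm=(K\pm\tau D,\pm\tau b_0,y)$ are therefore nonsingular points of $\Phi$ with the same image and different gains. Replacing $E$, $x_t$, $y(t)$ by $\sigma E$, $\sigma^tx_t$, $\sigma^ty(t)$ with $\sigma>0$ preserves this property. We may thus assume that $E$, which is invertible, is Schur stable.

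*Step 2: realization.* Choose $\Sigma\succ0$ with $\Sigma\succ E\Sigma E^\mathsf{T}$, and let $\Omega=\alpha I$. For small $\alpha>0$, formulas (10) give a stable invertible $A$, a matrix $C$ of rank $l$, and $V,W\succ0$. For any input matrix $B$, the filter is $(E,(I-GC)B,G)$.

Next choose $P\succ0$ with $P\succ A^\mathsf{T}PA$, and put $B_0=-P^{-1}A^{-\mathsf T}K^\mathsf{T}S$. Since $K$ has rank $m$, we can choose $S\succ0$ so that $KA^{-1}B_0$ has distinct eigenvalues. Scaling $S$ down ensures $S\succ B_0^\mathsf{T}PB_0$. By (3), $K$ is the gain of a regular cost for $(A,B_0)$.

By Lemma 2.2, the same holds for every $K'$ in a neighborhood $\mathcal K$ of $K$, with $P'\succ A^\mathsf{T}P'A$. Keep $P'$ and replace $(B_0,S')$ by $(\varepsilon B_0,\varepsilon S')$ in (3). This shows that $K'$ is also the gain of a regular cost for $(A,\varepsilon B_0)$, for every $\varepsilon\in(0,1]$.

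Fix $\tau$ with $K\pm\tau D\in\mathcal K$. Then take $B=\varepsilon B_0$ with $\varepsilon$ small, so that $F$ is close to zero. By the inverse function theorem, two nonsingular preimages with distinct gains in $\mathcal K$ persist.

They also persist under small changes of the plant, of the cost of the first gain, and of $(x_0,y)$. The second gain remains optimal by Lemma 2.2. Almost all of these plants and costs are admissible and have $(E_K,G)$ controllable, and both conditions are open. For them, an open set of values of $(x_0,y)$ has positive probability by Lemma 2.3. $\blacksquare$
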